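\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[many]{tcolorbox}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{informaltheorem}[theorem]{Informal Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtcolorbox{shade}{enhanced,frame hidden,sharp corners,boxsep=0pt,before skip=5pt,after skip=5pt,colback=blue!5!white}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
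\newcommand{\cX}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\probe}{\mathrm{probe}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Noisy training forces linear representations in wide networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear representation hypothesis (LRH) says that the features that matter to a task can be read off a trained network by linear probes. Boix-Adser\`a \cite{Boi24} made it the basis of efficient distillation algorithms. It has been derived from training only in special models, such as juntas and multi-index functions on uniform or Gaussian inputs.

We prove a smoothed form of the LRH for mean-field networks of polynomial width that are trained to convergence by noisy gradient descent. The input distribution and the target are arbitrary, and the bounded units may themselves be deep networks. Fix any feature, and perturb its coefficient in the target by a small random amount. We show that \emph{a linear probe of polynomial norm on the trained activations then predicts the feature as well as any nonlinear network of bounded complexity predicts it from the input}. As applications: (1) the hypothesis used in \cite{Boi24} holds, in its approximate form, for decision trees and forests with generic leaf values; and (2) a constant-depth network trained layer by layer represents every teacher neuron, provided these neurons have generic direct effects on the label. Without a norm bound, we also prove the LRH for the gradient features of every smooth or ReLU network that exactly fits a generic target.
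\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A network satisfies the linear representation hypothesis for a feature $g$ if $g(x)\approx v\cdot\varphi(x)$, where $\varphi(x)$ is its vector of activations and $v$ has moderate norm \cite{MYZ13,AB16,EHO22}. Much of interpretability research rests on this hypothesis. It also has algorithmic consequences. Boix-Adser\`a \cite{Boi24} showed that a network which linearly represents the paths of a decision tree can be efficiently distilled into an explicit tree, and identified the use of the LRH as the main conceptual point of that result.

In that work the hypothesis is assumed, and then tested in experiments. It is not clear why it should be true. A network trained on $f=c_1g_1+\dots+c_sg_s$ is only asked to produce the sum, and nothing in its loss rewards it for keeping the terms apart. This leaves two questions.

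\begin{enumerate}
\item \emph{Which features does training force a network to represent linearly?}
\item \emph{How large must the probes be?}
\end{enumerate}

The second question matters because the cost of distillation is polynomial in the norm of the probes. If exponential norm and width are allowed, then an untrained network already represents everything.

\subsection{Contributions}

\begin{itemize}
\item \textbf{A general proof of the LRH for wide networks}: we give a polynomial bound on the probes that requires no structure in the target or in the inputs; see Section~\ref{sec:main}.
\item \textbf{Trees, teachers and depth}: we deduce the LRH for forests of decision trees, for the last hidden layer of a teacher, and for all layers of a constant-depth teacher; see Section~\ref{sec:apps}.
\item \textbf{Limits}: we show that the conclusion fails without the noise or without genericity, and that the two main factors in our norm bound are each needed; see Section~\ref{sec:limits}.
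\end{itemize}

\subsubsection{Linear probes compete with nonlinear networks}

We consider networks whose output is a scaled average of $N$ bounded units. A unit may be one neuron or a deep subnetwork. All weights of all units are trained together, by gradient descent on the squared loss with weight decay and Gaussian noise.

\begin{shade}
\begin{informaltheorem}[see Theorem~\ref{thm:main}]\label{inf:main}
Fix any input distribution, any bounded function $h$, and any bounded feature $g$. Train a network of polynomial width to convergence on the target
\[
f=h+t\,g,\qquad t\sim\mathrm{Unif}[-\sigma,\sigma].
\]
Suppose that some network built from the same kind of units, with polynomially bounded weights, predicts $g$ with mean-squared error $\gamma^2$. Then a linear probe of polynomial norm on the trained activations predicts $g$ with expected mean-squared error at most $\gamma^2+\epsilon$. The dependence on $1/\sigma$ and $1/\epsilon$ is also polynomial.
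\end{informaltheorem}
\end{shade}

The training algorithm sees one number per input, and is not told $g$ or $t$. The function $h$ may be far too complicated for the network to fit. Since $h$ may also contain any number of other features, the theorem applies to all features with generic coefficients at once. In words, an expressible feature can escape linear representation only when its coefficient is finely tuned. The coefficient of an irrelevant feature, which is exactly zero, is an example of such tuning.

\begin{remark}[The representation is learned]
For a parity of $k$ out of $d$ bits, an untrained network needs probes of squared norm $\Omega(\binom dk)$. After training, $\poly(d,1/\sigma,1/\epsilon)$ suffices for every $k$; see Section~\ref{sec:limits}.
\end{remark}

\begin{remark}[Idea of the proof]
Let $r_t$ be the residual left by training on $h+tg$, and suppose that $g$ is expressible. Optimality keeps the correlation $\ip{r_t}{g}$ small for every $t$. On the other hand, we show that the \emph{derivative} of this correlation in $t$ is at least the loss of the best linear probe for $g$. A function that stays small cannot increase quickly for long, so the probe is good for most $t$.
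\end{remark}

\subsubsection{Consequences for distillation}

\begin{shade}
\begin{informaltheorem}[see Corollary~\ref{cor:trees} and Theorem~\ref{thm:deep}]
Under any input distribution:
\begin{itemize}
\item A two-layer network trained on a sum of decision trees with generic leaf values represents every path of every tree to error $\epsilon$, with probes of norm $\poly(d,\text{size},1/\sigma,\log(1/\epsilon))$.
\item Suppose each neuron of a constant-depth teacher has a small generic effect on the label. Then a fully connected student of polynomial width, trained layer by layer, represents the teacher's $\ell$th layer in its own $\ell$th layer.
\end{itemize}
\end{informaltheorem}
\end{shade}

\begin{remark}[What is not proved]
These results describe the network after training has converged. The width and the probes are polynomial, but the training time need not be. Since the targets include noisy parities, one should not expect otherwise. We also do not cover trees whose leaf values are exactly Boolean, for which the conclusion can fail (Section~\ref{sec:limits}).
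\end{remark}

\subsection{Related work}

\paragraph{The LRH as an assumption}
Distillation algorithms that assume the LRH are given in \cite{Boi24} for decision trees and in \cite{LW26} for graph neural networks. Garg, Kleinberg and Peng \cite{GKP26} study how many features a layer can store linearly. See \cite{LCCH26} for a survey.

\paragraph{Proofs of the LRH in specific models}
Linear structure in embeddings has been derived from latent-variable models of text \cite{ALL16,JRR24}. The results closest to ours are analyses of gradient descent on juntas and multi-index functions \cite{ABM22,DLS22}, and on nonlinear features in three-layer networks \cite{NDL23}. Generic coefficients already play a role in \cite{ABM22}. These works follow the training trajectory for particular targets and input laws. They obtain polynomial training time, which we do not, while our theorem needs no such model.

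\paragraph{Identifiability and transfer}
A representation is determined up to a linear map when the network is trained on enough outputs or tasks to span it \cite{RMK21,TJJ20,DHK21}. To recover $s$ features this way, one needs at least $s$ tasks. We show that one generic task suffices under noisy training.

\paragraph{Techniques}
Our training model is that of mean-field Langevin dynamics \cite{MMN18,NWS22,Chi22}. The Gibbs form of the optimum is standard in that literature, and our comparison of finite and infinite width follows \cite{CRW22,Nit24}. Takakura and Suzuki \cite{TS24} study the learned kernel and its alignment with the target, whereas we control the target's individual components. The relation between response and covariance is classical in statistical physics. So is the device of averaging the curvature of a free energy over a small perturbation, as in the Ghirlanda--Guerra identities \cite{GG98}. Our notion of genericity comes from smoothed analysis \cite{ST04,KT08}. To our knowledge, the link between this curvature and linear probes is new.

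\subsection{Notation}
The input space $\cX$ is finite, for example $\{0,1\}^d$, and no bound depends on its size. The input distribution $\cD$ is arbitrary, and we discard inputs of probability zero. Let $\cH=\R^{\cX}$, with inner product $\ip ab=\E_{x\sim\cD}[a(x)b(x)]$ and norm $\|\cdot\|$. We write $a\otimes a$ for the operator $b\mapsto\ip ab a$, and $\dist$ for distance in $\cH$. Weight vectors carry the Euclidean norm.

\section{Probes, networks and training}\label{sec:setting}

\subsection{Linear probes}

Following \cite{Boi24}, a representation $\varphi:\cX\to\R^N$ satisfies the \emph{$(\tau,\epsilon)$-LRH} for a set of features if each feature $g$ has a vector $v$ with $\|v\|\le\tau$ and $\|v\cdot\varphi-g\|^2\le\epsilon$. We track the error and the norm together. For a parameter $\kappa\in(0,1]$, the \emph{probe loss} is
\begin{equation}\label{eq:probe}
\min_{v\in\R^N}\ \|v\cdot\varphi-g\|^2+\kappa\|v\|^2\;=\;\kappa\ip{g}{(K+\kappa)^{-1}g},
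\qquad K=\sum_{i=1}^N\varphi_i\otimes\varphi_i .
\end{equation}
This is the usual formula for ridge regression. We denote the right side by $\probe_K(g)$, for any positive semidefinite $K$. A probe loss of at most $\epsilon$ gives the $(\sqrt{\epsilon/\kappa},\epsilon)$-LRH. The minimizer always satisfies $\|v\|^2\le\|g\|^2/\kappa$.

\subsection{Wide networks and noisy training}

An architecture is a family of \emph{units} $\psi_w:\cX\to[-1,1]$, measurable in $w\in\R^p$. We assume that signs can be flipped: there is an orthogonal matrix $O$ with $\psi_{Ow}=-\psi_w$ for all $w$. The basic example is the \emph{tanh neuron} $\psi_w(x)=\tanh(w\cdot(x,1))$. Any subnetwork ending in a tanh neuron also qualifies.

A network with weights $\theta=(w_1,\dots,w_N)$ and output scale $A$ has output and representation
\[
F_\theta=\frac AN\sum_{i=1}^N\psi_{w_i},\qquad
\varphi_\theta(x)=\frac1{\sqrt N}\big(\psi_{w_1}(x),\dots,\psi_{w_N}(x)\big).
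\]
Thus $\|\varphi_\theta(x)\|\le1$. Write $K_\theta=\frac1N\sum_i\psi_{w_i}\otimes\psi_{w_i}$ and $\probe_\theta=\probe_{K_\theta}$.

Given a target $f$, let $\cL(\theta)=\frac12\|F_\theta-f\|^2$. Noisy gradient descent with weight decay, at temperature $\lambda>0$, is the diffusion
\begin{equation}\label{eq:sde}
dw_i=-\big(N\nabla_{w_i}\cL(\theta)+\lambda w_i\big)\,dT+\sqrt{2\lambda}\,d\xi_i ,
\end{equation}
where the $\xi_i$ are independent Brownian motions. Let $\pi=\mathcal N(0,I_p)$. The \emph{stationary law} has density proportional to $e^{-N\cL/\lambda}$ with respect to $\pi^{\otimes N}$. It minimizes the free energy
\[
\cE(\nu)=\E_{\theta\sim\nu}[\cL(\theta)]+\frac\lambda N\KL(\nu\,\|\,\pi^{\otimes N}).
\]

\begin{shade}
\begin{definition}[Trained network]
A random network $\theta\sim\nu$ is {\em $\Delta$-trained on $f$} if $\cE(\nu)\le\min\cE+\Delta$.
\end{definition}
\end{shade}

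For tanh neurons, running \eqref{eq:sde} long enough on polynomially many noisy examples produces such a network; see Appendix~\ref{app:data}. Throughout, we set
\begin{equation}\label{eq:zeta}
\kappa=\frac{\lambda}{A^2},\qquad \zeta=\frac{2}{\sqrt{\kappa^3N}}+\frac1\kappa\sqrt{\frac{2\Delta}{\lambda}},
\end{equation}
and assume $\kappa\le1$. The quantity $\zeta$ is the price of finite width and imperfect training.

\subsection{Simple functions}

For a distribution $\mu$ on $\R^p$, let $\psi_\mu=\E_{w\sim\mu}[\psi_w]$. Linear probes will compete with the following class.

\begin{shade}
\begin{definition}[Simple functions]
$\cS(B,R)=\{B\psi_\mu:\KL(\mu\|\pi)\le R\}$.
\end{definition}
\end{shade}

This class is convex, because $\KL$ is convex. It is closed under negation, because signs can be flipped. It approximates all networks with bounded weights, by the next lemma, which is proved in Appendix~\ref{app:simple}.

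\begin{lemma}\label{lem:simple}
Suppose that $|\psi_w(x)-\psi_{w'}(x)|\le\beta\|w-w'\|$ for all $x$, all $w'$ and all $\|w\|\le W$. Let $u=\sum_kb_k\psi_{w_k}$ with $\sum_k|b_k|\le B$ and $\|w_k\|\le W$. Then for every $\gamma>0$,
\[
\dist(u,\cS(B,R))\le B\gamma\qquad\text{for}\qquad R=W^2/2+p\log(1+\beta\sqrt p/\gamma).
\]
\end{lemma}

The Lipschitz constant enters only through a logarithm. So $R$ remains polynomial when the units are tanh networks of polynomial size and weights, whatever their depth.

\section{Generic features are linearly represented}\label{sec:main}

\subsection{Warm-up: every network that fits a generic target}\label{ssec:sard}

We begin with a qualitative result that isolates the role of genericity. In this subsection only, $\theta\mapsto F_\theta\in\cH$ is any model with finitely many parameters. Its representation is the gradient $\nabla_\theta F_\theta(x)$, which is one of the choices suggested in \cite{Boi24}.

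\begin{shade}
\begin{proposition}\label{prop:sard}
Let $F_\theta$ be $C^\infty$ in $\theta\in\R^m$, and let the target $f_c\in\cH$ be $C^\infty$ in $c\in\R^s$. For almost every $c$, every $\theta$ with $F_\theta=f_c$ has vectors $v_1,\dots,v_s$ such that
\[
v_j\cdot\nabla_\theta F_\theta(x)=\partial_{c_j}f_c(x)\qquad\text{for all }x\text{ and }j.
\]
In particular, if $f_c=h+\sum_jc_jg_j$, then every $g_j$ is linearly represented.
\end{proposition}
\end{shade}

\begin{proof}
Let $G:\cM\to\R^k$ and $P:\cM\to\R^s$ be smooth maps on a manifold. Call $z$ \emph{bad} if $G(z)=0$ and $DP(z)$ does not map $\ker DG(z)$ onto $\R^s$. We show by induction on $\dim\cM$ that $P$ sends the bad points to a null set.

A bad point with $DG(z)=0$ is a critical point of $P$, so these points have null image by Sard's theorem \cite{Sar42}. This settles dimension zero. Any other bad point lies on one of the hypersurfaces $\cM_i=\{G_i=0,\ DG_i\neq0\}$. It is still bad for the restrictions of $G$ and $P$ to $\cM_i$, since restriction cannot enlarge the kernel. The induction hypothesis applies to each $\cM_i$.

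Now take $G(\theta,c)=F_\theta-f_c$ and $P(\theta,c)=c$. At a zero of $G$ that is not bad, $\ker DG$ contains a vector $(v_j,e_j)$ for each $j$. This is the claimed identity.
\end{proof}

The proposition extends to ReLU networks. Freezing the activation pattern on every input gives finitely many smooth models, and backpropagation returns the gradient of one that agrees with the network at $\theta$.

However, Proposition~\ref{prop:sard} needs an exact fit and gives no bound on the probes. No bound is possible at this generality, since reparametrizing a weight can make its gradient arbitrarily small. For a quantitative result we must use how the network was trained.

\subsection{Polynomial bounds for trained wide networks}

We return to the networks of Section~\ref{sec:setting}, whose representation is their activations.

\begin{shade}
\begin{theorem}[Linear probes compete with simple functions]\label{thm:main}
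Let $h,g\in\cH$ with $\|g\|\le1$, and let $f_t=h+tg$. Draw $t$ uniformly from an interval $I$ of length $2\sigma$, and let $\theta$ be $\Delta$-trained on $f_t$. Fix $B,R>0$ and put $\gamma=\dist(g,\cS(B,R))$.
\begin{enumerate}
\item[(a)] If $\|f_t\|\le2$ for all $t\in I$, then
\[
\E_{t,\theta}[\probe_\theta(g)]\le\gamma^2+\frac{2B(\lambda R+1)}{A\sigma}+\zeta .
\]
\item[(b)] If instead $\dist(2f_t,\cS(A,R))^2\le8\lambda R$ for all $t\in I$, then
\[
\E_{t,\theta}[\probe_\theta(g)]\le\gamma^2+\kappa\cdot\frac{6ABR}{\sigma}+\zeta .
\]
\end{enumerate}
\end{theorem}
\end{shade}

\paragraph{Significance of this result}
Let $B,R\ge1$ and $\sigma,\epsilon\le1$, and choose
\[
\lambda=\frac1R,\qquad A=\frac{8B}{\sigma\epsilon},\qquad N\ge\frac{64}{\epsilon^2\kappa^3},\qquad\Delta\le\frac{\lambda\kappa^2\epsilon^2}{32}.
\]
Then (a) gives a probe with expected error at most $\gamma^2+\epsilon$ and norm at most $8B\sqrt R/(\sigma\epsilon)$. With Lemma~\ref{lem:simple}, this is Informal Theorem~\ref{inf:main}. The hyperparameters do not depend on $h$, $g$ or $\cD$.

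Part (b) treats targets that the network can fit with a factor of two to spare. There the error can be driven down by lowering the temperature, at almost no cost in the norm of the probe. We use this in Section~\ref{sec:apps}.

\subsubsection{Proof of Theorem~\ref{thm:main}}

We first study the infinitely wide network. For $r\in\cH$, define
\[
\Lambda(r)=\log\E_{w\sim\pi}\big[e^{(A/\lambda)\ip r{\psi_w}}\big],\qquad
\frac{d\mu_r}{d\pi}(w)=e^{(A/\lambda)\ip r{\psi_w}-\Lambda(r)} .
\]
Let $K_r=\E_{w\sim\mu_r}[\psi_w\otimes\psi_w]$, and let $C_r=K_r-\psi_{\mu_r}\otimes\psi_{\mu_r}$ be the covariance of a random unit. The key lemma bounds the probe loss by the response of the residual to a change in the target.

\begin{shade}
\begin{lemma}[Response controls the probe loss]\label{lem:response}
For each $f\in\cH$ there is a unique $r=r(f)$ with $f=r+A\psi_{\mu_r}$. The map $f\mapsto r(f)$ is smooth, and for all $g,u\in\cH$,
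\[
\probe_{K_{r(f)}}(g)\le\|g-u\|^2+2\,\frac d{dt}\Big|_{t=0}\ip{r(f+tg)}u .
\]
\end{lemma}
\end{shade}

\begin{proof}
The function $\frac12\|r\|^2+\lambda\Lambda(r)$ is smooth, since the units are bounded. Its gradient is $r+A\psi_{\mu_r}$, and its Hessian is $\mathrm{Id}+C_r/\kappa\succeq\mathrm{Id}$. So the gradient is a bijection of $\cH$ with a smooth inverse. This inverse is $r(\cdot)$, and its derivative is
\[
M=\kappa(C_r+\kappa)^{-1},\qquad0\preceq M\preceq\mathrm{Id}.
\]
Since $K_r\succeq C_r$, formula \eqref{eq:probe} gives $\probe_{K_r}(g)\le\ip g{Mg}$. Finally,
\[
\ip g{Mg}=\ip{g-u}{M(g-u)}+2\ip{Mg}u-\ip u{Mu}\le\|g-u\|^2+2\ip{Mg}u.\qedhere
\]
\end{proof}

Next we show that the residual is nearly orthogonal to all simple functions.

\begin{lemma}\label{lem:residual}
Let $r=r(f)$. Then $|\ip ru|\le\eta$ for every $u\in\cS(B,R)$, where we may take
\begin{enumerate}
\item[(a)] $\eta=B(\lambda R+1)/A$, if $\|f\|\le2$;
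\item[(b)] $\eta=3B\lambda R/A$, if $\dist(2f,\cS(A,R))^2\le8\lambda R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $F=A\psi_{\mu_r}=f-r$. For any $\mu$ with $\KL(\mu\|\pi)\le R$, the inequality $\KL(\mu\|\mu_r)\ge0$ gives
\[
\tfrac A\lambda\ip r{\psi_\mu}-R\le\Lambda(r)=\tfrac1\lambda\ip rF-\KL(\mu_r\|\pi)\le\tfrac1\lambda\ip rF .
\]
Hence
\begin{equation}\label{eq:opt}
A\ip r{\psi_\mu}\le\lambda R+\ip rF .
\end{equation}
As $\cS(B,R)$ is closed under negation, we obtain $|\ip ru|\le\frac BA(\lambda R+\ip rF)$. It remains to bound $\ip rF$.

In case (a), $\ip rF=\ip r{f-r}\le\|f\|^2/4\le1$.

In case (b), put $b=\dist(2f,\cS(A,R))$. Taking the supremum over $\mu$ in \eqref{eq:opt},
\[
\lambda R+\ip rF\ \ge\ 2\ip rf-b\|r\|\ =\ 2\ip rF+2\|r\|^2-b\|r\|\ \ge\ 2\ip rF-b^2/8 .
\]
So $\ip rF\le\lambda R+b^2/8\le2\lambda R$.
\end{proof}

The last ingredient says that a trained network has nearly the same kernel as $N$ independent units drawn from $\mu_{r(f)}$. Its proof is in Appendix~\ref{app:width}.

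\begin{lemma}[Finite width]\label{lem:width}
If $\theta$ is $\Delta$-trained on $f$ and $\|g\|\le1$, then $\E_\theta[\probe_\theta(g)]\le\probe_{K_{r(f)}}(g)+\zeta$.
\end{lemma}

We now prove the theorem. Fix $u\in\cS(B,R)$ and let $a(t)=\ip{r(f_t)}u$. By Lemmas~\ref{lem:response} and~\ref{lem:width}, for every $t$,
\begin{equation}\label{eq:pointwise}
\E_\theta[\probe_\theta(g)\mid t]\le\|g-u\|^2+2a'(t)+\zeta .
\end{equation}
Lemma~\ref{lem:residual} gives $|a|\le\eta$ at both endpoints of $I$, so
\[
\E_t[a'(t)]=\frac1{2\sigma}\int_Ia'(t)\,dt\le\frac\eta\sigma .
\]
Average \eqref{eq:pointwise} over $t$ and take the infimum over $u$. This yields $\E[\probe_\theta(g)]\le\gamma^2+2\eta/\sigma+\zeta$. Substituting the two values of $\eta$, with $\lambda=\kappa A^2$, proves (a) and (b). \qed

\begin{remark}[Parameters that enter nonlinearly]
Let $f_t$ be any $C^1$ curve that satisfies the condition in (a) or (b), with derivative $g_t$ of norm at most one. Let $u_t$ be a $C^1$ curve with $u_t,\partial_tu_t\in\cS(B,R)$. Differentiating $\ip{r(f_t)}{u_t}$ produces one extra term, of size at most $\eta$. The same proof then gives $\E[\probe_\theta(g_t)]\le\E\|g_t-u_t\|^2+2\eta(1+1/\sigma)+\zeta$. So, as in Proposition~\ref{prop:sard}, the network represents the sensitivity of the target to a generic hidden parameter.
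\end{remark}

\section{Three case studies}\label{sec:apps}

\subsection{One output transfers a whole layer}

Suppose a teacher computes features $g_1,\dots,g_s$ and reports one linear combination of them. A student trained on this output acquires all of the features.

\begin{shade}
\begin{corollary}\label{cor:layer}
Let $B,R\ge1$ and $\kappa\le1$. Suppose that $\|g_j\|\le1$ and $\dist(g_j,\cS(B,R))^2\le\kappa$ for $j=1,\dots,s$. Let the $c_j$ be independent, each uniform on a subinterval of $[-1,1]$ of length $2\sigma$. Let $\theta$ be $\Delta$-trained on $f=\sum_jc_jg_j$, with
\[
A=2sB,\qquad\lambda=\kappa A^2,\qquad N\ge16/\kappa^5,\qquad\Delta\le\lambda\kappa^4/8 .
\]
Then for every $j$,
\[
\E[\probe_\theta(g_j)]\le\kappa\cdot\frac{14sB^2R}\sigma .
\]
In particular, the optimal probe has $\E\|v_j\|^2\le14sB^2R/\sigma$.
\end{corollary}
\end{shade}

\begin{proof}
If $u_1,\dots,u_s\in\cS(B,R)$, then $\frac1s\sum_jc_ju_j\in\cS(B,R)$ by convexity and symmetry. So $2\sum_jc_ju_j\in\cS(A,R)$, and $\dist(2f,\cS(A,R))^2\le4s^2\kappa\le8\lambda R$. The choices of $N$ and $\Delta$ give $\zeta\le\kappa$. Condition on all coefficients except $c_j$ and apply Theorem~\ref{thm:main}(b). The resulting bound is $2\kappa+12\kappa sB^2R/\sigma$.
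\end{proof}

The features need not be orthogonal or even linearly independent. If two architectures can both express the features, then both represent them after training, although neither network sees the other.

\subsection{Decision trees and forests}

A forest on $\{0,1\}^d$ is a sum of decision trees with real values at the leaves. The \emph{path feature} of a node is the AND of the literals leading to it from the root. These are the features for which \cite{Boi24} assumes the LRH.

\begin{shade}
\begin{corollary}[The LRH for forests]\label{cor:trees}
Fix a forest with $s$ leaves in total, of any depth, and any distribution $\cD$. Draw the leaf values independently and uniformly from subintervals of $[-1,1]$ of length $2\sigma$. For $\epsilon,\delta\in(0,1)$, there are hyperparameters with $N,A,1/\lambda,1/\Delta\le\poly(d,s,1/\sigma,1/\epsilon,1/\delta)$ such that the following holds. With probability at least $1-\delta$, a $\Delta$-trained network of tanh neurons satisfies the $(\tau,\epsilon)$-LRH for all path features, where
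\[
\tau^2=O\!\left(\frac{s^3d^2}{\sigma\delta}\log^2\frac{2sd}{\sigma\epsilon\delta}\right).
\]
\end{corollary}
\end{shade}

\begin{proof}
Let $m(x)$ count the literals of a path that $x$ violates. This is an affine function of $x$. The path feature is uniformly within $2e^{-2b}$ of
\[
\tfrac12\tanh(b)+\tfrac12\tanh\big(b(1-2m(x))\big),
\]
whose weights have norm $O(bd)$. Take $b=O(\log(2/\kappa))$. By Lemma~\ref{lem:simple}, the leaf features $g_1,\dots,g_s$ meet the hypothesis of Corollary~\ref{cor:layer} with $B=1$ and $R=O(d^2\log^2(2/\kappa))$.

By Markov's inequality, $\sum_j\probe_\theta(g_j)\le14\kappa s^2R/(\sigma\delta)$ with probability at least $1-\delta$. Each path feature $g$ is the sum of the leaf features below it, and $\probe_\theta$ is a positive semidefinite quadratic form. Hence
\[
\probe_\theta(g)\le s\sum_j\probe_\theta(g_j)\le\kappa\tau^2,\qquad\text{where }\tau^2=14s^3R/(\sigma\delta).
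\]
Since $R$ grows only polylogarithmically in $1/\kappa$, an inverse-polynomial $\kappa$ achieves $\kappa\tau^2\le\epsilon$.
\end{proof}

\paragraph{Significance of this result}
Let $\cD$ be uniform and let the trees have depth at most $k$. The search phase of Algorithm~1 of \cite{Boi24} lists all paths provided that each has a probe of norm $\tau$ and squared error at most $2^{-k-3}$. It runs in time polynomial in $d$, $N$, $2^k$ and $\tau$. Corollary~\ref{cor:trees} verifies this condition, so the search provably succeeds on the trained network. We make no claim that these perturbed targets are hard to learn by other methods.

\subsection{Deep networks trained layer by layer}

Deep features are already covered by Theorem~\ref{thm:main} if each unit is a deep subnetwork. We now obtain them in an ordinary fully connected network. The point is that a feature which is not simple in terms of the input becomes simple once the previous layer represents its arguments.

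Let $\cX\subseteq[-1,1]^d$. The \emph{teacher} has inputs $g_{0,k}(x)=x_k$ and, for $\ell=1,\dots,L$, neurons
\[
g_{\ell,j}=\tanh\Big(b_{\ell,j}+\sum_k\alpha_{\ell,j,k}\,g_{\ell-1,k}\Big),\qquad|b_{\ell,j}|+\sum_k|\alpha_{\ell,j,k}|\le W,
\]
where $W\ge1$. The target is $f_c=h+\sum_{\ell\ge1,j}c_{\ell,j}g_{\ell,j}$, with the $c_{\ell,j}$ independent and uniform on $[-\sigma,\sigma]$, where $\sigma\le1$. We assume $\|f_c\|\le2$ for all $c$. For example, $h$ could be the teacher's output and $1/\sigma$ could be any polynomial exceeding the number of neurons.

The \emph{student} starts from $\varphi_0(x)=x/\sqrt d$. Its $\ell$th layer has $N_\ell$ units $\psi_w(x)=\tanh(w\cdot(\varphi_{\ell-1}(x),1))$, whose normalized activations form $\varphi_\ell$. Training is greedy, in the spirit of \cite{BEO19}. With the earlier layers frozen, layer $\ell$ is drawn from the stationary law for the target $f_c$, with output scale $A_\ell$ and temperature $\lambda_\ell$. Let $\probe_\ell$ be its probe loss, with $\kappa_\ell=\lambda_\ell/A_\ell^2$.

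\begin{shade}
\begin{theorem}[The student represents each layer of the teacher]\label{thm:deep}
For each fixed $L$ and each $\epsilon\in(0,1)$, there are $N_\ell,A_\ell,1/\lambda_\ell\le\poly(d,W,1/\sigma,1/\epsilon)$ such that
\[
\E[\probe_\ell(g_{\ell,j})]\le\epsilon\qquad\text{for all }1\le\ell\le L\text{ and all }j .
\]
\end{theorem}
\end{shade}

\begin{proof}
Put $\epsilon'=\epsilon/(3L(2W^2)^L)$ and $e_\ell=\max_j\E[\probe_\ell(g_{\ell,j})]$. The inputs have exact probes of norm $\sqrt d$, so we set $e_0=0$, $\kappa_0=1/d$ and $N_0=d$. We choose the parameters inductively so that
\begin{equation}\label{eq:recursion}
e_\ell\le2W^2e_{\ell-1}+3\epsilon' .
\end{equation}
This implies the theorem. Fix $g=g_{\ell,j}$, with bias $b$ and weights $\alpha_k$. Let $\omega$ denote the student's weights in layers $1,\dots,\ell-1$.

\emph{Step 1: given $\omega$, the neuron $g$ is nearly simple.} Let $\hat g_k=v_k\cdot\varphi_{\ell-1}$ be the optimal probe for $g_{\ell-1,k}$, or the exact probe if $\ell=1$. It depends only on $\omega$, and $\|v_k\|^2\le1/\kappa_{\ell-1}$. So $\hat g=\tanh(b+\sum_k\alpha_k\hat g_k)$ is a single unit of layer $\ell$, with weights of norm at most $W/\sqrt{\kappa_{\ell-1}}$. Since tanh is $1$-Lipschitz, Cauchy--Schwarz gives
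\[
\E\|g-\hat g\|^2\le W\sum_k|\alpha_k|\,\E\|g_{\ell-1,k}-\hat g_k\|^2\le W^2e_{\ell-1}.
\]
The construction in Lemma~\ref{lem:simple}, with $\beta=\sqrt2$, gives $u_\omega\in\cS(1,R_\ell)$ with $\|\hat g-u_\omega\|^2\le\epsilon'$. Here $R_\ell\ge1$ is polynomial in $W$, $1/\kappa_{\ell-1}$, $N_{\ell-1}$ and $1/\epsilon'$. Thus
\begin{equation}\label{eq:step1}
\E\|g-u_\omega\|^2\le2W^2e_{\ell-1}+2\epsilon' .
\end{equation}

\emph{Step 2: the earlier layers do not determine the coefficient too precisely.} Condition on all coefficients except $t=c_{\ell,j}$, and write $f_t$ for the target. We cannot apply Theorem~\ref{thm:main} directly, because $\omega$ depends on $t$. Let $q_t(\omega)$ be the density of $\omega$. It is a product of stationary densities, one for each earlier layer. The $k$th factor has logarithmic derivative in $t$ equal to
\[
\frac{N_k}{\lambda_k}\ip{F_k-\bar F_k}g,
\]
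where $F_k$ is that layer's output and $\bar F_k$ is its mean given $t$ and the layers below. Hence
\[
|\partial_t\log q_t(\omega)|\le S_\ell:=\sum_{1\le k<\ell}2A_kN_k/\lambda_k .
\]

\emph{Step 3: integration by parts.} Set $\lambda_\ell=1/R_\ell$. Let $r_\omega(\cdot)$ be the residual map for the units of layer $\ell$, and let $a_\omega(t)=\ip{r_\omega(f_t)}{u_\omega}$. By Lemma~\ref{lem:residual}(a), $|a_\omega(t)|\le2/A_\ell$. Therefore
\[
\E[a_\omega'(t)]
=\frac1{2\sigma}\Big[\int a_\omega(t)q_t(\omega)\,d\omega\Big]_{t=-\sigma}^{t=\sigma}-\E\big[a_\omega(t)\,\partial_t\log q_t(\omega)\big]
\le\frac2{A_\ell}\Big(\frac1\sigma+S_\ell\Big).
\]
Take $A_\ell=8(1/\sigma+S_\ell)/\epsilon'$, so that $2\,\E[a'_\omega(t)]\le\epsilon'/2$. Take $N_\ell=\lceil16/(\epsilon'^2\kappa_\ell^3)\rceil$, so that $\zeta\le\epsilon'/2$. Inequality \eqref{eq:pointwise} holds for each fixed $(\omega,t)$ with $u=u_\omega$. Averaging it and using \eqref{eq:step1} proves \eqref{eq:recursion}.

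Each layer's parameters are polynomial in those of the earlier layers and in $W$, $1/\sigma$ and $1/\epsilon'$. For fixed $L$ they are therefore all polynomial.
\end{proof}

\section{Limits: what the theorem needs}\label{sec:limits}

The lower bounds on norms in this section use the following consequence of Cauchy--Schwarz. For any $e\in\cH$ and any probe $v$,
\begin{equation}\label{eq:cs}
\ip{v\cdot\varphi_\theta}e^2\le\|v\|^2\ip e{K_\theta e}.
\end{equation}
We also use $\tr\,K_\theta\le1$.

\subsection{Training and genericity are needed}

Let $\cD$ be uniform on $\{0,1\}^d$, let the units be tanh neurons, and let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$.

\begin{proposition}\label{prop:symmetry}
Suppose the law of $\theta$ is invariant under permutations of the input coordinates. Let $|S|=k$ and $|\ip g{\chi_S}|\ge a>0$. The probability that some $v$ with $\|v\|\le\tau$ satisfies $\|v\cdot\varphi_\theta-g\|\le a/2$ is at most $4\tau^2/\big(a^2\binom dk\big)$.
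\end{proposition}

\begin{proof}
By \eqref{eq:cs}, such a probe forces $\ip{\chi_S}{K_\theta\chi_S}\ge a^2/(4\tau^2)$. By symmetry and the trace bound, this quantity has expectation at most $1/\binom dk$. Apply Markov's inequality.
\end{proof}

At initialization, $g=\chi_S$ therefore needs $\tau^2=\Omega(\binom dk)$. In contrast, $\chi_S$ is a combination of $k+1$ step functions of $\sum_{i\in S}x_i$. So Theorem~\ref{thm:main} applies to it with $B=O(k)$ and $R=\poly(d,\log(1/\gamma))$, and gives polynomial probes after training.

The proposition also applies to the stationary law for the Boolean target $x_1\vee\dots\vee x_d$. Fix any decision tree for this function. It has a path that sets exactly $k=\lceil\log_2d\rceil$ variables to zero, and the corresponding feature has $a=2^{-k}$. With high probability, reaching error $a/2$ on this feature requires a superpolynomial probe. So Corollary~\ref{cor:trees} is false without the perturbation.

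\subsection{The noise is needed}

\begin{proposition}
Let $\cX=\{1,\dots,s\}$ and $\psi_w(x)=\tanh(w_x)$, so that the units are neurons on one-hot inputs. For any target and any width, every minimizer of $\cL(\theta)+\frac\lambda{2N}\sum_i\|w_i\|^2$ has $w_1=\dots=w_N$. Its activations therefore span at most one dimension of $\cH$.
\end{proposition}

\begin{proof}
Put $z_{i,x}=\tanh(w_{i,x})$. The loss depends only on the averages $\frac1N\sum_iz_{i,x}$. The penalty is a sum of copies of the strictly convex function $z\mapsto\mathrm{artanh}(z)^2$. Replacing each $z_{i,x}$ by its average over $i$ strictly lowers the objective unless the units already agree.
\end{proof}

So weight decay alone can merge all of the features into their sum. The noise keeps them apart.

\subsection{The probes must grow with $s$ and with $R$}

Corollary~\ref{cor:layer} bounds the squared norm by $O(sR)$ when $B$ and $\sigma$ are constant. Neither factor can be dropped.

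\begin{proposition}
Consider probes with mean-squared error at most $1/4$.
\begin{enumerate}
\item[(a)] In any network, one of any $s$ orthonormal features needs $\|v\|^2\ge s/4$.
\item[(b)] For each $k$ there are an architecture and two features in $\cS(2,O(k))$ with the following property. For any target and any $A,\lambda$, under the stationary law, with probability tending to one as $N\to\infty$, one of the features needs $\|v\|^2\ge k/50$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Some feature has $\ip g{K_\theta g}\le1/s$, while its probe has $\ip{v\cdot\varphi_\theta}g\ge1/2$. Apply \eqref{eq:cs}.

(b) Let $\cD$ be uniform on $\{1,2\}$, and let $\psi_w(x)=\frac1k\sum_{i\le k}\tanh(w_{x,i})$. Take the orthonormal features $(1,1)$ and $(1,-1)$. Shifting each coordinate of $\pi$ by a suitable constant shows that both lie in $\cS(2,O(k))$.

Every $\mu_r$ is a product measure, so $\tr\,C_r\le1/k$. Let $e$ be a unit vector orthogonal to $\psi_{\mu_r}$, where $r=r(f)$. Then $\ip e{K_re}\le1/k$. By \eqref{eq:kernel} below, $\ip e{K_\theta e}\le2/k$ with probability tending to one. One of the features has $|\ip ge|\ge1/\sqrt2$, so its probe has $|\ip{v\cdot\varphi_\theta}e|\ge1/5$. Apply \eqref{eq:cs}.
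\end{proof}

\section{Extensions and future directions}

\paragraph{More realistic training}
\begin{itemize}
\item \textit{Before convergence.} Does the LRH hold as soon as the residual is nearly uncorrelated with the feature, even if the free energy is still far from its minimum?
\item \textit{End-to-end training of shared layers.} Our quantitative results cover parallel deep units trained jointly, and fully connected layers trained greedily. For fully connected networks trained end to end we have only Proposition~\ref{prop:sard}. The obstacle is that the optimum may jump as the target varies.
\item \textit{Other losses.} For the cross-entropy loss, the natural conjecture is that features with generic coefficients in the logits are linearly represented.
\end{itemize}

\paragraph{Weaker forms of genericity}
The experiments of \cite{Boi24} use random trees with Boolean leaves. Proposition~\ref{prop:symmetry} rules out a theorem for every Boolean tree, but random signs might be able to replace our continuous perturbation. This would require a discrete counterpart of Lemma~\ref{lem:response}.

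\appendix

\section{Deferred technical proofs}

\subsection{Proof of Lemma~\ref{lem:simple}}\label{app:simple}

Let $\rho=1/(1+\beta\sqrt p/\gamma)$ and $\mu_k=\mathcal N(w_k,\rho^2I_p)$. Then $\|\psi_{\mu_k}-\psi_{w_k}\|\le\beta\rho\sqrt p\le\gamma$, and
\[
\KL(\mu_k\|\pi)=\tfrac12\big(\|w_k\|^2+p\rho^2-p\big)+p\log(1/\rho)\le R .
\]
By convexity and symmetry, $\sum_kb_k\psi_{\mu_k}$ lies in $\cS(B,R)$. It is within $B\gamma$ of $u$. \qed

\subsection{Proof of Lemma~\ref{lem:width}}\label{app:width}

Let $r=r(f)$, $\mu=\mu_r$ and $F=A\psi_\mu=f-r$. We have
\begin{align*}
\cL(\theta)&=\tfrac12\|F_\theta-F\|^2-\ip r{F_\theta}+\ip rF+\tfrac12\|r\|^2,\\
\frac\lambda N\log\frac{d\mu^{\otimes N}}{d\pi^{\otimes N}}(\theta)&=\ip r{F_\theta}-\lambda\Lambda(r).
\end{align*}
The terms $\ip r{F_\theta}$ cancel in the free energy. So for a constant $\cE_0$ that does not depend on $\nu$,
\[
\cE(\nu)=\cE_0+\tfrac12\E_\nu\|F_\theta-F\|^2+\frac\lambda N\KL(\nu\,\|\,\mu^{\otimes N}).
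\]
Taking $\nu=\mu^{\otimes N}$ shows that $\min\cE\le\cE_0+A^2/(2N)$. Every $\Delta$-trained law therefore satisfies
\begin{equation}\label{eq:kl}
\KL(\nu\,\|\,\mu^{\otimes N})\le\frac1{2\kappa}+\frac{N\Delta}\lambda .
\end{equation}

Let $Z=\|K_\theta-K_r\|_{\mathrm{HS}}$. Each $\psi_w\otimes\psi_w$ has Hilbert--Schmidt norm at most one. So $\E Z\le N^{-1/2}$ under $\mu^{\otimes N}$, and changing one unit changes $Z$ by at most $2/N$. The bounded differences inequality gives $\log\E e^{b(Z-\E Z)}\le b^2/(2N)$ under $\mu^{\otimes N}$, for every $b>0$. By the Donsker--Varadhan inequality,
\[
\E_\nu Z\le\frac1{\sqrt N}+\frac{\KL(\nu\,\|\,\mu^{\otimes N})}b+\frac b{2N}.
\]
Optimizing $b$, and using \eqref{eq:kl} and $\kappa\le1$, we get
\begin{equation}\label{eq:kernel}
\E_\nu\|K_\theta-K_r\|_{\mathrm{HS}}\le\frac1{\sqrt N}+\sqrt{\frac1{\kappa N}+\frac{2\Delta}\lambda}\le\kappa\zeta .
\end{equation}
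Finally, the resolvent identity and $\|g\|\le1$ give
\[
\probe_\theta(g)-\probe_{K_r}(g)=\kappa\big\langle(K_\theta+\kappa)^{-1}g,\ (K_r-K_\theta)(K_r+\kappa)^{-1}g\big\rangle\le Z/\kappa .
\]
Taking expectations proves the lemma. \qed

\subsection{Finite time and finite data}\label{app:data}

\paragraph{Time}
If $\nu_*$ is the stationary law, then $\cE(\nu)-\min\cE=\frac\lambda N\KL(\nu\|\nu_*)$. The loss is bounded, so $\nu_*$ is a bounded perturbation of a Gaussian and satisfies a logarithmic Sobolev inequality \cite{HS87}. For tanh neurons, the law of \eqref{eq:sde} started from $\pi^{\otimes N}$ therefore converges to $\nu_*$ in relative entropy. It is $\Delta$-trained after a finite time, for any $\Delta>0$.

\paragraph{Data}
Suppose we train on $n$ independent examples $(x,y)$ with $x\sim\cD$, $\E[y\mid x]=f(x)$ and $|y|\le A$. This includes Boolean labels whose conditional probability is $f$. Let $\E_n$ denote the empirical average. Up to a constant independent of $\theta$, the empirical loss differs from $\cL(\theta)$ by at most
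\[
\Delta_n=\frac{A^2}2\sup_{w,w'}\big|(\E_n-\E)[\psi_w\psi_{w'}]\big|+A\sup_w\big|(\E_n-\E)[y\psi_w]\big| .
\]
Conditionally on the data, a network that is $\Delta$-trained for the empirical loss is thus $(\Delta+2\Delta_n)$-trained on $f$. Since $\zeta$ is concave in $\Delta$, Theorem~\ref{thm:main} holds with $\Delta+2\,\E\Delta_n$ in place of $\Delta$. Tanh neurons on $d$ inputs have pseudo-dimension at most $d+1$, so Dudley's entropy bound gives $\E\Delta_n=O(A^2\sqrt{d/n})$. Polynomially many examples therefore suffice.

\end{document}
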